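# Imbalanced Point Clustering Never Splits a Log-Concave Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** The imbalanced clustering loss of Denisov, Feldman, Dolev and Segal adds up, over the clusters, the mean distance to the center. We ask whether this loss can be lowered by cutting one homogeneous cluster into pieces, as happens with $k$-means and $k$-median. We prove that it cannot. For every log-concave distribution in $\mathbb R^d$, every partition of it and every choice of centers, replacing the centers by their weighted average does not increase the loss. The inequality is sharp, and it fails if the clusters are normalized by any smaller power of their size. It has two consequences. On well-separated mixtures, the loss finds the number of clusters with no penalty term. With two centers chosen from the input, it exactly recovers a tight rare cluster at a separation that does not depend on the imbalance.

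## 1 Introduction

When one cluster is much larger than another, $k$-means tends to cut the large cluster in two and overlook the small one. To prevent this, Denisov, Feldman, Dolev and Segal [4] divide the cost of each cluster by its size. Their theorems concern approximation algorithms and coresets, and their evidence that the loss produces the intended clusters is experimental. We study the question behind those experiments: *does the normalization remove the incentive to cut a single cluster?*

**Previous work.** The bias of $k$-means toward clusters of equal size is known as the uniform effect [11]. Li and Cao [7] quantify how the separation must grow with the imbalance for $k$-means and $k$-medoids to recover a small cluster. For $k$-medoids the growth is linear. The closest no-splitting result that we know is due to Radchenko and Mukherjee [9], who show that one-dimensional convex clustering does not split a unimodal population.

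Our inequality resembles classical covering theorems. Goodman and Goodman [5] proved that discs which no line separates can be covered by one disc whose radius is the sum of their radii. Kadets [6] proved that the inradii of convex sets covering a ball add up to at least its radius; see [1] for versions with partitions. These results concern extreme distances. We have not found a counterpart for mean distances, even on the line.

**Novelty.** We prove such a counterpart for all log-concave distributions, and more generally for the convex measures of Borell. The pieces may be arbitrary and may overlap. As far as we know, the consequences are the first recovery guarantees for the loss of [4].

Three ideas are borrowed. Using a weighted average of the centers, so that one can project onto lines, comes from [5]. The case of two intervals uses a quadrangle inequality, as in one-dimensional quantization [10], although ours points in the opposite direction. The passage to samples is a compactness argument in the spirit of Pollard [8].

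### 1.1 Paper structure

Section 1.2 defines the losses, and Section 1.3 explains why a sharp inequality is needed. Section 2 states the results. Section 3 applies them to a test case of [4] and shows that they are tight. Sections 4 and 5 contain the conclusion and the limitations.

The proofs are in the appendix. Section A treats the line, and Sections B, C and D prove Theorems 1, 2 and 3.

### 1.2 Objective functions

**Notations.** The norm $\|\cdot\|$ is Euclidean. A *distribution* is a Borel probability measure on $\mathbb R^d$ with a finite first moment. For a distribution $\mu$ we write
$$D_\mu(c)=\int\|x-c\|\,d\mu(x),\qquad m(\mu)=\min_{c}D_\mu(c).$$
A minimizer of $D_\mu$ is a *geometric median* of $\mu$.

**Definition 1 (Loss function [4]).** For finite sets $P,C\subset\mathbb R^d$, assign every point of $P$ to a nearest center in $C$, under any rule for ties. Let $P_c$ be the resulting *cell* of $c$. Then
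$$\ell(P,C)=\sum_{c\in C}\frac1{|P_c|+1}\sum_{p\in P_c}\|p-c\|.$$
The *relaxed loss* $\tilde\ell$ has $\log_2^2(|P_c|+1)$ in place of $|P_c|+1$.

The next definition describes the limits of such clusterings as the sample grows.

**Definition 2 (Split).** A *split* $S$ of a distribution $\mu$ into $k$ parts consists of nonzero nonnegative measures $\nu_1,\dots,\nu_k$ with sum $\mu$, together with centers $c_1,\dots,c_k\in\mathbb R^d$. We write
$$p_i=\nu_i(\mathbb R^d),\qquad r_i=\frac1{p_i}\int\|x-c_i\|\,d\nu_i(x),\qquad L(S)=\sum_{i=1}^kr_i,\qquad \bar c=\sum_{i=1}^kp_ic_i.$$
We call $L(S)$ the *loss* of the split and $\bar c$ its *merged center*.

### 1.3 Motivation

Cutting a cluster makes its pieces tighter, but it also adds terms to the loss. The two effects can cancel exactly. If the uniform distribution on $[0,1]$ is cut into intervals with centers at their midpoints, then $r_i=p_i/4$. The loss is $1/4$ for any number of intervals of any lengths.

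This suggests proving $r_i\ge p_i\,m(\mu)$ and summing, but that bound is false. For the density $e^{-|x|}/2$ we have $m(\mu)=1$, while a short central interval has $r_i\approx p_i/2$. A bound that loses a constant factor would not tell us which partition is optimal.

## 2 Theoretical results

We model a homogeneous cluster as follows.

**Definition 3 (Convex distribution [2]).** A distribution $\mu$ is *convex* if $\mu(tA+(1-t)B)\ge\min\{\mu(A),\mu(B)\}$ for all compact sets $A,B$ and all $t\in(0,1)$. It is *degenerate* if it is a point mass or is uniform on a segment.

All log-concave distributions are convex, including Gaussians and uniform distributions on convex bodies. So are Student distributions with a finite mean. We use the following known facts.

**Claim 1 (Borell [2,3]).** Linear images of a convex distribution are convex, and so are its normalized restrictions to convex sets of positive measure. Its support $K$ is convex. If $K$ has dimension $j\ge1$, then the distribution has a density $f$ on the affine hull of $K$. On the relative interior of $K$, the function $f$ is positive and $f^{-1/j}$ is convex.

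The next quantity measures the price of placing two centers inside one cluster.

**Definition 4 (Splitting gap).** Let $\mu$ be a non-degenerate convex distribution with compact support $K$. Take $c_1,c_2\in K$ and a unit vector $\theta$, parallel to the affine hull of $K$, such that $c_2-c_1=\|c_2-c_1\|\theta$. Cut $\mu$ by the hyperplane through $(c_1+c_2)/2$ orthogonal to $\theta$. Give $c_2$ the side to which $\theta$ points, give $c_1$ the other side, and discard a side of measure zero. The resulting split is a *bisection*. The *splitting gap* $\gamma(\mu)$ is the infimum of $L(S)-m(\mu)$ over all bisections $S$.

### 2.1 Main results

The first theorem answers our question. It is proved in Sections A and B.

**Theorem 1.** *For every convex distribution $\mu$ on $\mathbb R^d$ and every split $S$ of $\mu$,*
$$D_\mu(\bar c)\le L(S).$$
*If $\mu$ is non-degenerate and $S$ has at least two parts, then the inequality is strict.*

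By the second theorem, it suffices to know an upper bound $k$ on the number of clusters. The case $k_0=1$ says that a sample from one Gaussian, for example, is left essentially in one piece. The proof is in Section C.

**Theorem 2.** *Let $\mu=\sum_{j=1}^{k_0}\pi_j\mu_j$ be a mixture of non-degenerate convex distributions with positive weights, and let $k\ge k_0$. If $k_0\ge2$, assume that the supports have diameter at most $\Lambda$ and pairwise distance at least*
$$\Delta>\frac{2(k+1)\Lambda}{\min_j\pi_j}.$$
*Let $P_n$ consist of $n$ independent samples from $\mu$. Then, almost surely,*
$$\inf_{|C|\le k}\ell(P_n,C)\longrightarrow\sum_{j=1}^{k_0}m(\mu_j).$$
*Moreover, whenever $|C_n|\le k$ and $\ell(P_n,C_n)$ tends to this limit, the cells of $C_n$ agree with the $k_0$ components on all but $o(n)$ points.*

The motivating experiment of [4] minimizes $\ell$ over pairs of input points. For this procedure the separation need not grow with the imbalance. For a finite nonempty set $O$, put $\rho(O)=\min_{c\in O}\ell(O,\{c\})$. The following theorem is proved in Section D.

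**Theorem 3.** *Let $\mu$ be a non-degenerate convex distribution with compact support $K$ and geometric median $z$, and let $R=\max_{x\in K}\|x-z\|$. Then $\gamma(\mu)>0$. For the uniform distribution on the unit disc, $\gamma(\mu)>0.15$.*

*Let $X_n$ consist of $n$ independent samples from $\mu$. Let $O_n$ be any nonempty set of $o(n)$ points outside $K$, and put $P_n=X_n\cup O_n$. Let $C_n$ minimize $\ell(P_n,C)$ over the two-point subsets $C\subset P_n$. The following hold almost surely.*

*(i) Suppose that there are constants $\rho<\gamma(\mu)$ and $\Delta>\max\{R,\,m(\mu)+\rho\}$ such that, for all $n$,*
$$\rho(O_n)\le\rho,\qquad \operatorname{diam}(O_n)<\Delta\le\operatorname{dist}(O_n,K).$$
*Then for all large $n$ the cells of $C_n$ are exactly $X_n$ and $O_n$.*

*(ii) Suppose that $K$ is a strictly convex body, the sets $O_n$ lie in a fixed bounded set, and $\liminf\rho(O_n)>\gamma(\mu)$. Then for all large $n$ the cells of $C_n$ are not $X_n$ and $O_n$.*

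## 3 Examples

### 3.1 The two discs

The synthetic test in [4, Section E.1] draws inliers uniformly from the unit disc, and outliers from a disc of radius $0.1$ centered at $(2.25,0)$. Here $m(\mu)=2/3$ and $R=1$, and we may take $\Delta=1.15$.

For any finite set $O$ in the small disc, the average squared distance over ordered pairs is twice the variance, so it is at most $0.02$. Hence $\rho(O)\le\sqrt{0.02}<0.15$. By Theorem 3, the best pair of input points eventually separates the two discs exactly, however small the fraction of outliers becomes.

Two related procedures fail on the same input. Fix a set $O$ of at least two outliers and let $n\to\infty$.

(i). *The relaxed loss.* After scaling by $\log_2^2(n)/n$, the correct partition costs at least $2/3-o(1)$. Two input points that converge to $(0,0)$ and $(1/2,0)$ cost, in the limit, the mean distance from the unit disc to the nearer of them. This is less than $2/3$.

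(ii). *The loss $\ell$ with unrestricted centers.* One center at the origin costs $2/3+o(1)$. The correct partition costs at least $2/3-o(1)$ plus a positive constant for the cell $O$. So on this input the restriction to input points is needed for recovery.

### 3.2 Tightness

By Section 1.3, the uniform distribution on a segment gives equality in Theorem 1 for every $k$. The following examples address the other hypotheses.

(i). *The normalization.* Dividing each cell by its size to a power $\alpha<1$ leads to the loss $\sum_ip_i^{1-\alpha}r_i$. Halving $[0,1]$ lowers this from $1/4$ to $2^{\alpha-1}/4$. By continuity, halving also helps for thin boxes in every dimension.

(ii). *Unsquared distances.* With squared distances, halving $[0,1]$ lowers the loss from $1/12$ to $1/24$.

(iii). *Convexity.* Put mass $1/2$ at $0$ and spread mass $1/2$ uniformly on $[0,1]$. Then $m(\mu)=1/4$, but the cells of the centers $0$ and $2/3$ cost $1/24+1/6=5/24$. Spreading the atom over a short interval gives a counterexample with a monotone density. So unimodality is not enough.

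(iv). *The separation in Theorem 2.* If two components are at distance $\Delta$, one center costs at most $m(\mu_1)+\pi_2(\Delta+2\Lambda)$. This beats the correct partition when $\Delta+2\Lambda<m(\mu_2)/\pi_2$. So the factor $1/\min_j\pi_j$ is necessary.

## 4 Conclusion

Dividing each cluster's cost by its size removes the incentive to cut a log-concave cluster, and no smaller power of the size does so. With unrestricted centers, the loss can still absorb a rare cluster into a large one. With two centers taken from the input, this would place both centers in the large cluster, which costs the splitting gap. A separated rare cluster that is tighter than this gap is therefore recovered.

## 5 Future work and limitations

Theorems 2 and 3 are asymptotic and give no sample size. Theorem 3 treats two centers and a bounded large cluster. We estimate $\gamma(\mu)$ only for the disc, and a general estimate would need a quantitative form of Theorem 1.

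The proof of the non-strict inequality works for every norm that is an average of absolute values of linear forms, such as the $\ell_1$ norm. We do not know whether the inequality holds for all norms.

## A Splits of the line

In this section, $\mu$ is a convex distribution on $\mathbb R$ with support $[x_0,x_1]$, where $x_0<x_1$. It has a density $f$, and $1/f$ is convex on $(x_0,x_1)$. The *gain* of a split $S$ is
$$F(S)=D_\mu(\bar c)-L(S).$$
We prove that $F\le0$, first for two intervals and then in general.

### A.1 Two intervals

**Lemma 1.** *Let $H:[0,1]\to(0,\infty)$ be continuous and log-convex. Let $\tau\in[-1,1]$ and $v=(1+\tau)/2$. Then*
$$T:=\int_0^v(1-2y)H(y)\,dy+\int_v^1(2y-1)H(y)\,dy\ \ge\ \Big(\frac12-2\tau^2\Big)H(v).$$
*Equality holds only if $\tau=0$ and $H$ is constant.*

*Proof.* By reflection we may assume that $\tau\ge0$. Log-convexity gives
$$H(y)+H(1-y)\ge2\sqrt{H(y)H(1-y)}\ge2H(1/2).\tag{1}$$
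If $\tau=0$, multiply (1) by $2y-1$ and integrate over $[1/2,1]$. This gives the inequality, and equality forces $H$ to be constant. Now let $\tau>0$.

*Case 1: $H(v)<H(1/2)$.* For $y\in[1/2,v]$, convexity and (1) give $H(y)\le H(1/2)\le H(1-y)$. So $[1-v,v]$ contributes a nonnegative amount to $T$. Applying (1) to the rest,
$$T\ge2H(1/2)\int_v^1(2y-1)\,dy=\frac{1-\tau^2}2H(1/2)>\Big(\frac12-2\tau^2\Big)H(v).$$

*Case 2: $H(v)\ge H(1/2)$.* Now $H\le H(v)$ on $[1/2,v]$. Put $A=H(1/6)$ and $B=H(5/6)$. The weight $|2y-1|$ has mass $1/4$ on each half of $[0,1]$, with barycenters $1/6$ and $5/6$. By Jensen's inequality,
$$T=\int_0^1|2y-1|H(y)\,dy-2\int_{1/2}^v(2y-1)H(y)\,dy\ge\frac{A+B}4-\frac{\tau^2}2H(v).$$
It remains to show that $(A+B)/2>(1-3\tau^2)H(v)$, which is clear if $3\tau^2\ge1$.

Otherwise, $\alpha=\frac12-\frac{3\tau}4$ and $\beta=\frac12+\frac{3\tau}4$ are positive, and $v=\alpha/6+5\beta/6$. Log-convexity and two uses of the weighted AM–GM inequality give
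$$H(v)\le A^\alpha B^\beta\le\alpha^\alpha\beta^\beta(A+B)\le(\alpha^2+\beta^2)(A+B)=\Big(1+\frac94\tau^2\Big)\frac{A+B}2.$$
Finally, $(1-3\tau^2)(1+\frac94\tau^2)<1$. ∎

**Lemma 2.** *Let the two parts of $S$ be the restrictions of $\mu$ to the left and to the right of a point. Then $F(S)\le0$. Equality holds only if $\mu$ is uniform and $\bar c$ is its midpoint.*

*Proof.* Let $Q:[0,1]\to[x_0,x_1]$ be the quantile function of $\mu$. On $(0,1)$ it has the continuous derivative $h=(1/f)\circ Q$. The right derivative of $\log h$ at $y$ equals the right derivative of $1/f$ at $Q(y)$, which is nondecreasing. Hence $h$ is log-convex.

Put $\lambda=D_\mu'(\bar c)\in[-1,1]$. For $0\le s<t\le1$, write $w=t-s$ and define
$$\Phi(s,t)=\min_{c\in\mathbb R}\Big\{\frac1w\int_s^t|Q(y)-c|\,dy-\lambda wc\Big\}.$$
Since $\bar c$ minimizes $D_\mu(c)-\lambda c$, we have $\Phi(0,1)=D_\mu(\bar c)-\lambda\bar c$. Substituting $c_1$ and $c_2$ gives $\Phi(0,p_1)+\Phi(p_1,1)\le r_1+r_2-\lambda\bar c$. Therefore
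$$-F(S)\ge\Phi(0,p_1)+\Phi(p_1,1)-\Phi(0,1).\tag{2}$$

The expression minimized in $\Phi$ is convex in $c$. Its derivative vanishes at $c=Q(u)$, where
$$u=\frac{s+t}2+\frac{\lambda w^2}2\in[s,t].$$
With $V$ an antiderivative of $Q$, we get $\Phi=N/w$, where
$$N=\int_s^t|Q(y)-Q(u)|\,dy-\lambda w^2Q(u)=V(s)+V(t)-2V(u).$$
Setting $\Phi(s,s)=0$ makes $\Phi$ continuous on $0\le s\le t\le1$, since $|\Phi|\le Q(t)-Q(s)+w\max|Q|$.

On $0<s<t<1$ the function $\Phi$ is twice continuously differentiable. Put $\tau=\lambda w$, and use subscripts for partial derivatives. Then $u_t=\frac12+\tau$, $u_s=\frac12-\tau$ and $u_{st}=-\lambda$. Thus
$$N_t-N_s=Q(t)-Q(s)-4\tau Q(u),\qquad N_{st}=2\lambda Q(u)-\Big(\frac12-2\tau^2\Big)h(u).$$
In $w\Phi_{st}=N_{st}+(N_t-N_s)/w-2N/w^2$, the multiples of $\lambda Q(u)$ cancel. This leaves
$$w\Phi_{st}=\frac{Q(t)-Q(s)}w-\frac2{w^2}\int_s^t|Q(y)-Q(u)|\,dy-\Big(\frac12-2\tau^2\Big)h(u).$$

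Let $H(y)=h(s+wy)$ and $v=(1+\tau)/2$, so that $h(u)=H(v)$. The first term equals $\int_0^1H$. The second equals $-2\int_0^vyH-2\int_v^1(1-y)H$. Their sum is the quantity $T$ of Lemma 1, so $\Phi_{st}\ge0$.

Integrating over compact rectangles that exhaust $(0,p_1)\times(p_1,1)$, we find that the right side of (2) equals
$$\int_0^{p_1}\!\!\int_{p_1}^1\Phi_{st}\,dt\,ds\ge0.$$
If $F(S)=0$, then $\Phi_{st}$ vanishes on this open rectangle. By Lemma 1, $\lambda=0$ and $h$ is constant. So $\mu$ is uniform and $\bar c$ is its median. ∎

### A.2 Uncrossing and trimming

Number the parts so that $p_1=\max_ip_i$. Call a split *separated* if there is an $x\in(x_0,x_1)$ such that every part is supported on one side of $x$. Call it *enclosed* if $\nu_1$ coincides with $\mu$ near both $x_0$ and $x_1$.

**Lemma 3.** *For every split $S$ there is a split $S'$ with the same masses and centers such that $L(S')\le L(S)$ and $S'$ is separated or enclosed.*

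*Proof.* The tuples of measures with sum $\mu$ and the given masses form a weakly compact set, on which every $r_i$ is continuous. Among the minimizers of $L$, let $S'$ minimize $\sum_{j\ge2}r_j$. Its parts have no atoms, so their supports have no isolated points.

We claim that, for $j\ge2$, no point $x\in\operatorname{supp}\nu_1$ lies strictly between two points $y<y'$ of $\operatorname{supp}\nu_j$. Suppose otherwise. We may assume that $x\ne c_j$, and by symmetry that $c_j<x$. Take disjoint short intervals around $x$ and $y'$, both to the right of $c_j$.

Exchange a piece of $\nu_1$ in the first interval with a piece of $\nu_j$ in the second, both of mass $\varepsilon>0$. Let $\xi<\xi'$ be the barycenters of these pieces. Then $r_j$ drops by $\varepsilon(\xi'-\xi)/p_j$, and $r_1$ grows by at most $\varepsilon(\xi'-\xi)/p_1$. Since $p_1\ge p_j$, this contradicts the choice of $S'$.

If the minimum or the maximum of $\operatorname{supp}\nu_1$ lies in $(x_0,x_1)$, the claim shows that $S'$ is separated at that point. Otherwise, $\operatorname{supp}\nu_1$ accumulates at both $x_0$ and $x_1$. By the claim, no other support then contains $x_0$ or $x_1$, so $S'$ is enclosed. ∎

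To *trim* an enclosed split is to delete a short interval at one end from both $\mu$ and $\nu_1$, keep the centers, and renormalize. The result is again a split of a convex distribution.

**Lemma 4.** *Let $S$ be an enclosed split with at least two parts and with centers in $[x_0,x_1]$. If $F(S)\ge0$, then some trimming strictly increases the gain.*

*Proof.* Write $p=p_1<1$, $z=\bar c$ and $r=D_\mu(z)$. Put
$$\lambda=D_\mu'(z),\qquad\tau=p\lambda,\qquad\delta=c_1-z,\qquad a=x_1-z,\qquad b=z-x_0.$$
Since $r\ge L(S)$ and $r_2>0$, we have $r>r_1$.

Delete mass $\varepsilon$ at the end $x\in\{x_0,x_1\}$. Up to $o(\varepsilon)$, the merged center becomes $z-\varepsilon\delta$, and the mean distance to it becomes $r+\varepsilon(r-|x-z|-\lambda\delta)$. Likewise, $r_1$ becomes $r_1+\varepsilon(r_1-|x-c_1|)/p$. The other $r_i$ do not change. Hence the gain grows by $\varepsilon G(x)/p+o(\varepsilon)$, where
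$$G(x_1)=(1-p)a+pr-r_1-(1+\tau)\delta,$$
$$G(x_0)=(1-p)b+pr-r_1+(1-\tau)\delta.$$
Put $W=(1-\tau)a+(1+\tau)b$. The positive weights $1-\tau$ and $1+\tau$ eliminate $\delta$:
$$(1-\tau)G(x_1)+(1+\tau)G(x_0)=(1-p)(W-2r)+2(r-r_1).$$
It therefore suffices to prove that $W\ge2r$.

By reflection assume that $\lambda\ge0$, so $0\le\tau\le\lambda$. Let $X\sim\mu$, and put $e=2\,\mathbb E(X-z)_+$ and $e'=2\,\mathbb E(z-X)_+$. Since $\Pr(X>z)=(1-\lambda)/2$,
$$2r=e+e',\qquad e\le(1-\lambda)a,\qquad e'\le(1+\lambda)b.\tag{3}$$
As $1/f$ is convex, $f$ is nondecreasing on $(x_0,z)$ or nonincreasing on $(z,x_1)$.

In the first case, the bound on $e'$ improves to $e'\le(1+\lambda)b/2\le b$. Then (3) gives $2r\le W$.

In the second case, the bound on $e$ improves to $2e\le(1-\lambda)a\le(1-\tau)a$. Moreover,
$$r-e=z-\mathbb EX=\sum_i\int(c_i-x)\,d\nu_i(x)\le\sum_ip_ir_i\le pL(S)\le pr,$$
so $(1-p)r\le e$. By (3) we have $b\ge(2r-e)/(1+\lambda)$. Therefore
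$$W\ge2e+\frac{1+\tau}{1+\lambda}(2r-e)\ge2r+e-\frac{2\lambda}{1+\lambda}(1-p)r\ge2r.\qquad∎$$

### A.3 Any number of parts

**Lemma 5.** *Every split $S$ of $\mu$ has $F(S)\le0$. If $S$ has at least two parts and $F(S)=0$, then $\mu$ is uniform and every part is the restriction of $\mu$ to an interval.*

*Proof.* Suppose that a center $c_i$ lies at distance $\eta>0$ from the support. Moving it to the nearest endpoint lowers $r_i$ by $\eta$ and changes $D_\mu(\bar c)$ by at most $p_i\eta$. With at least two parts, this strictly increases the gain. So we may keep all centers in the support.

We prove the inequality by induction on the number $k$ of parts, for all $\mu$ at once. For $k=1$ the gain is zero. Let $k\ge2$.

*Separated splits.* Each side has fewer than $k$ parts. By induction, merging the parts on each side, with their merged center, does not increase $L$. It also preserves $\bar c$. Lemma 2 then gives $F\le0$.

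*General splits.* For a subinterval $I$ of the support with positive length, let $\mu_I$ be the normalized restriction. Let $F^*$ be the supremum of the gain over all such $I$ and all splits of $\mu_I$ into at most $k$ parts. Suppose that $F^*>0$.

Take a maximizing sequence with centers in the respective intervals. Along a subsequence, the endpoints and centers converge and the parts converge weakly. The limit interval has positive length, because the gain is at most the length. Discard the parts whose mass tends to zero. Their terms in $L$ are nonnegative, and their contributions to $\bar c$ vanish. Hence the limit split attains $F^*$, and it has at least two parts.

By Lemma 3, we may take this split to be separated or enclosed. The first option contradicts $F^*>0$. The second contradicts maximality, by Lemma 4. This proves the inequality.

*Equality.* Let $F(S)=0$ with at least two parts. The centers lie in the support, and the split $S'$ of Lemma 3 also has gain zero. By Lemma 4 and the inequality, $S'$ is not enclosed. So it is separated, and merging each side gives equality in Lemma 2. Thus $\mu$ is uniform, $\bar c$ is its midpoint, and $L(S)=(x_1-x_0)/4$.

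For the original split, $\nu_i\le\mu$ implies $r_i\ge p_i(x_1-x_0)/4$. Equality holds only if $\nu_i$ is the restriction of $\mu$ to an interval centered at $c_i$. Summing over $i$ shows that equality holds for every part. ∎

## B Proof of Theorem 1

**Bounded support.** For a unit vector $\theta$, the map $x\mapsto\langle x,\theta\rangle$ sends $S$ to a split of a convex distribution on the line. The masses are unchanged, and the merged center is $\langle\bar c,\theta\rangle$. Hence
$$\int|\langle x-\bar c,\theta\rangle|\,d\mu\le\sum_i\frac1{p_i}\int|\langle x-c_i,\theta\rangle|\,d\nu_i.\tag{4}$$
This follows from Lemma 5, or from the triangle inequality if the image is a point mass. The average of $|\langle y,\theta\rangle|$ over the unit sphere is a fixed positive multiple of $\|y\|$. Averaging (4) therefore gives $D_\mu(\bar c)\le L(S)$.

Suppose that equality holds with at least two parts, and that the support $K$ is not a point. For almost every $\theta$, equality holds in (4) and the image of $\mu$ is not a point mass. If $\dim K=1$, Lemma 5 shows that $\mu$ is uniform, and hence degenerate.

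Let $\dim K\ge2$. By Lemma 5 and $\nu_1\le\mu$, for almost every $\theta$ the part $\nu_1$ is the restriction of $\mu$ to a slab orthogonal to $\theta$. Since $0<p_1<1$, the boundary of $\operatorname{supp}\nu_1$ within the relative interior of $K$ consists of one or two hyperplane sections orthogonal to $\theta$. These sections determine, up to scale, the projection of $\theta$ onto the linear space parallel to $K$. So they cannot be orthogonal to almost every $\theta$, a contradiction.

**Unbounded support.** We may assume that there are at least two parts, so $p_{\max}=\max_ip_i<1$. Restrict $\mu$ and all the parts to the ball of radius $t$ about the origin, and renormalize. Put
$$\varepsilon=\mu(\|x\|>t),\qquad T_i=\int_{\|x\|>t}\|x\|\,d\nu_i,\qquad T=\sum_iT_i>0.$$
As $t\to\infty$ we have $\varepsilon\le T/t=o(T)$. The masses and the merged center move by $O(\varepsilon)$. So $r_i$ becomes $r_i-T_i/p_i+O(\varepsilon)$, and $D_\mu(\bar c)$ becomes $D_\mu(\bar c)-T+O(\varepsilon)$. The bounded case gives
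$$L(S)-D_\mu(\bar c)\ge\Big(\frac1{p_{\max}}-1\Big)T-o(T),$$
which is positive for large $t$. ∎

## C The number of clusters

### C.1 Limits of clusterings

**Lemma 6.** *Let $P_n$ be finite sets with $|P_n|\to\infty$ whose empirical distributions converge weakly to $\mu$. Let $|C_n|\le k$, and suppose that $\ell(P_n,C_n)$ is bounded. Give every point mass $1/|P_n|$. Then, along a subsequence, the cells converge weakly, and the centers of the cells with nonzero limit converge. These limits form a split $S$ of $\mu$, and $L(S)\le\liminf\ell(P_n,C_n)$ along the subsequence.*

*Proof.* The cells are dominated by a tight sequence of measures. So they converge along a subsequence, and their limits sum to $\mu$. If a cell has a limit of mass $p_i>0$, then a constant fraction of its points lies in a fixed ball. Since the loss is bounded, so is the center of this cell, and we may assume that it converges.

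For such a cell, $|P_n|/(|P_c|+1)\to1/p_i$. Integrals of nonnegative continuous functions are lower semicontinuous under weak convergence, so the term of this cell has lower limit at least $r_i$. The remaining terms are nonnegative. ∎

### C.2 Proof of Theorem 2

Put $M=\sum_jm(\mu_j)$. We first show that every split $S$ of $\mu$ into at most $k$ parts has $L(S)\ge M$, with equality only if its parts are the measures $\pi_j\mu_j$. For $k_0=1$ this is Theorem 1, so let $k_0\ge2$.

Let $K_j$ be the support of $\mu_j$, and let $K_{j(i)}$ be a support nearest to $c_i$. Every other support is at distance at least $\Delta/2$ from $c_i$. Let $c_i'$ be the projection of $c_i$ onto the convex set $K_{j(i)}$. It is at least as close as $c_i$ to every point of that set.

Let $\nu_i'$ be the restriction of $\nu_i$ to $K_{j(i)}$, and let $q_i$ be the mass of $\nu_i-\nu_i'$. Let $r_i'\le\Lambda$ be the mean distance to $c_i'$ under $\nu_i'$, with $r_i'=0$ if $\nu_i'=0$. Then
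$$r_i\ge\Big(1-\frac{q_i}{p_i}\Big)r_i'+\frac{q_i}{p_i}\cdot\frac\Delta2\ge r_i'+q_i\Big(\frac\Delta2-\Lambda\Big).\tag{5}$$

Let $\varepsilon_j$ be the fraction of the mass of $\pi_j\mu_j$ that is not covered by the measures $\nu_i'$. Then $\sum_iq_i=\sum_j\pi_j\varepsilon_j$. We claim that
$$m(\mu_j)\le\sum_{i:\,j(i)=j}r_i'+k\varepsilon_j\Lambda.\tag{6}$$
This is clear if $\varepsilon_j=1$. Otherwise, share the uncovered measure among the nonzero $\nu_i'$ with $j(i)=j$, in proportion to their masses. After normalization this is a split of $\mu_j$ whose terms are at most $r_i'+\varepsilon_j\Lambda$. Theorem 1 gives (6).

Combining (5) and (6),
$$L(S)\ge M+\sum_j\varepsilon_j\Big(\pi_j\Big(\frac\Delta2-\Lambda\Big)-k\Lambda\Big).$$
By the assumption on $\Delta$, the coefficient of every $\varepsilon_j$ is positive. So $L(S)\ge M$, and equality forces every part to lie in a single support. The strict inequality in Theorem 1 then allows only one part per support.

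Almost surely, the empirical distribution of $P_n$ converges weakly to $\mu$. Choose a geometric median of each component as a center. The cells are then the components, and the loss tends to $M$ by the law of large numbers.

Conversely, apply Lemma 6 to any subsequence of center sets with bounded loss. It shows that the loss cannot have a limit below $M$. If the limit is $M$, then along a further subsequence $k_0$ of the cells converge to the measures $\pi_j\mu_j$, and the others converge to zero. Since the supports are separated, only $o(n)$ points are misassigned along it. The original subsequence was arbitrary, so the theorem follows. ∎

## D Recovery of a rare cluster

Let $\mu$, $K$ and $z$ be as in Theorem 3. The geometric median $z$ lies in $K$, because projecting an outside point onto $K$ shortens its distances to $K$. It is not on the relative boundary, where $D_\mu$ has a negative derivative along the inner normal of a supporting hyperplane. It is also unique: $D_\mu$ is strictly convex if $\dim K\ge2$, and on a segment the density is positive.

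### D.1 The splitting gap

**Lemma 7.** *We have $\gamma(\mu)>0$. Moreover, let $P_n$ be as in Lemma 6, and let $C_n\subset K$ be two-point sets. Then $\liminf\ell(P_n,C_n)\ge m(\mu)+\gamma(\mu)$.*

*Proof.* The triples $(c_1,c_2,\theta)$ of Definition 4 form a compact set, and their hyperplanes have $\mu$-measure zero. The term of a side is continuous where that side has positive mass, and it is zero elsewhere. So $L$ is lower semicontinuous and attains its minimum.

If both sides of a minimizing bisection have positive mass, then $L>m(\mu)$ by Theorem 1. Otherwise, say the side of $c_2$ has measure zero. Then $K$ lies in the closed half-space of $c_1$. Since $c_2\in K$, this forces $c_1=c_2$ to lie on the hyperplane, and hence on the relative boundary of $K$. Thus $L=D_\mu(c_1)>m(\mu)$.

For the second statement, we may assume that the lower limit is finite. Pass to a subsequence that attains it and along which the triples defined by $C_n$ converge. The split given by Lemma 6 is then the bisection of the limit triple. ∎

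**Lemma 8.** *For the uniform distribution on the unit disc, $\gamma(\mu)>0.15$.*

*Proof.* Since $m(\mu)=2/3$, it suffices to show that every bisection has loss at least $0.82$. Choose coordinates $(x,y)$ and number the centers so that the side of $c_2$ is the cap $x>t$, where $0\le t\le1$. Its mass is $q=(\arccos t-t\sqrt{1-t^2})/\pi$.

Let $t\le3/4$, so that $0.072\le q\le1/2$. Among sets of a given area, a disc centered at $c_i$ has the least mean distance to $c_i$. Therefore
$$L\ge\tfrac23\big(\sqrt q+\sqrt{1-q}\big)\ge\tfrac23\big(\sqrt{0.072}+\sqrt{0.928}\big)>0.82.$$

Now let $t\ge3/4$. The first coordinate of $c_1$ is at least $2t-1$, and the mean of $x$ on its side is at most $0$. So the mean horizontal distance to $c_1$ is at least $2t-1$.

On each side of positive mass, $y$ has an even concave density on an interval $[-b,b]$. Here $b=1$ for the side of $c_1$, and $b=\sqrt{1-t^2}$ for the cap. The ratio of this density to the triangular density on $[-b,b]$ is nondecreasing in $|y|$, so $\mathbb E|y|\ge b/3$. By symmetry, the mean vertical distance to any center is also at least $b/3$.

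Using $\|(x,y)\|\ge\frac45|x|+\frac35|y|$ on the side of $c_1$, we obtain
$$L\ge\tfrac45(2t-1)+\tfrac15+\tfrac13\sqrt{1-t^2}.$$
This function is concave in $t$. It exceeds $0.82$ at $t=3/4$ and equals $1$ at $t=1$. ∎

### D.2 Proof of Theorem 3

The statements about $\gamma(\mu)$ are Lemmas 7 and 8. Write $m=m(\mu)$, $\gamma=\gamma(\mu)$ and $\rho_n=\rho(O_n)$. Almost surely, the empirical distribution of $X_n$ converges weakly to $\mu$, and hence so does that of $P_n$. On this event, the mean distance from $X_n$ to $c$ converges to $D_\mu(c)$ uniformly over $c\in K$, because these functions are 1-Lipschitz.

**Part (i).** Take the point of $X_n$ nearest to $z$, which tends to $z$, together with a point of $O_n$ that attains $\rho_n$. Since $R<\Delta$ and $\operatorname{diam}(O_n)<\Delta$, their cells are $X_n$ and $O_n$ for large $n$. Hence
$$\ell(P_n,C_n)\le m+\rho_n+o(1).\tag{7}$$

By Lemma 7, two centers in $X_n$ cost at least $m+\gamma-o(1)$. Two centers in $O_n$ cost at least $n\Delta/(|P_n|+1)=\Delta-o(1)$. Both bounds contradict (7) for large $n$. So $C_n=\{c_1,c_2\}$ with $c_1\in X_n$ and $c_2\in O_n$.

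The cell of $c_2$ consists of all of $O_n$ and some number $N$ of points of $X_n$. Its term is at least
$$\frac{(|O_n|+1)\rho_n+N\Delta}{|O_n|+1+N}\ge\rho_n.$$
If $N/n$ stayed away from zero along a subsequence, this fraction would tend to $\Delta$, contradicting (7). So $N=o(n)$, and the term of $c_1$ equals $D_\mu(c_1)+o(1)$. Now (7) gives $D_\mu(c_1)\to m$, and thus $c_1\to z$. Since $R<\Delta$, it follows that $N=0$ for large $n$.

**Part (ii).** Fix $\rho'$ with $\gamma<\rho'<\liminf\rho_n$. A pair of input points with cells $X_n$ and $O_n$ costs at least $m+\rho'-o(1)$.

Since $K$ is strictly convex, a side of a bisection whose mass tends to zero has diameter tending to zero. The closure of that side contains its center, so its term tends to zero as well. Hence $L$ is continuous on the set of triples. The triples with distinct interior centers are dense, so one of them has loss less than $m+\rho'$.

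Approximate its two centers by points of $X_n$. All the input points lie in a fixed bounded set, so the loss of these pairs converges to the loss of the bisection. For large $n$ they therefore beat every pair with cells $X_n$ and $O_n$. ∎
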